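\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\dfgw}{d_{FGW}}

\title{Fused Gromov-Wasserstein distance for structured objects:\\ the metric properties from a single construction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fused Gromov-Wasserstein distance compares objects that carry both features and a structure. Vayer, Chapel, Flamary, Tavenard and Courty showed that it admits optimal couplings, vanishes exactly on equivalent objects and satisfies a triangle inequality up to a factor $2^{q-1}$. The usual route to such a theorem goes through Prokhorov's theorem, weak convergence of product measures and the gluing lemma. In this paper we replace all three by one elementary construction, due to Skorokhod, which lays the mass of a measure along the unit interval in a fixed order. The resulting proof is self-contained, covers the whole range of parameters and uses no result from optimal transport.

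\medskip
\noindent\emph{Keywords:} Optimal transport. Structured objects. Parametrizations of measures.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper is about distances between structured objects, whose elements have \emph{features} and are tied together by a \emph{structure}. In a labelled graph these are the node labels and the shortest-path distances. In a time series they are the recorded values and the gaps between instants. Once such an object is written as a probability measure, Optimal Transport (OT) can compare features through the Wasserstein distance and structures through the Gromov-Wasserstein ($GW$) distance \cite{Memoli,Sturm}. The Fused Gromov-Wasserstein ($FGW$) distance does both with one coupling. The main theorem of Vayer \emph{et al.} \cite[Section 3.1]{Vayer} establishes its metric properties.

The original proof obtains an optimal coupling from Lipschitz estimates and a lemma of M\'emoli \cite{Memoli}. It treats the case of distance zero by applying the metric theorem for $GW$ to auxiliary spaces, and it derives the triangle inequality from the gluing lemma. The simplest proof we know from the literature adapts Sturm's argument for $GW$ \cite[Lemmas 1.7, 1.9 and 1.10]{Sturm}, using the observation of Bauer, M\'emoli, Needham and Nishino \cite{Bauer} that the $q$-th root of the fused cost is a distance in a product space. Recent accounts of $GW$ follow the same scheme \cite{Peyre}. It rests on three results proved elsewhere:
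\begin{itemize}
\item the weak compactness of the set of couplings, from Prokhorov's theorem;
\item the weak continuity of $\pi\mapsto\pi\otimes\pi$;
\item the gluing lemma, usually obtained by disintegration of measures.
\end{itemize}

We show that one short lemma does the work of all three. Cut a space into smaller and smaller cells, and give each cell a subinterval of $[0,1[$ whose length is its mass, \emph{always in the same order}. This turns a measure into a map on the unit interval. Because the order is fixed, every sequence of such maps has an almost everywhere convergent subsequence, and dominated convergence yields an optimal coupling. For the same reason, two couplings that share a marginal line up along it as closely as we wish, which yields the triangle inequality. The gain lies in what has to be proved altogether: the classical argument is also short once its three inputs are granted, whereas the one below is short with its input proved in full.

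The ingredients have precedents. The nested intervals are those of Skorokhod's representation theorem \cite{Skorokhod}; see \cite{BD} for a representation of all measures at once. Parametrizations by an interval, and the idea of bringing two parametrizations of one space close together, belong to the theory of Gromov's box distance \cite{Gromov,Shioya}. Parametrizations are also used for $GW$ distances in \cite{Sturm,Bauer2}, after the metric theorem has been obtained by other means. Disintegration was avoided through discretization by Cl\'ement and Desch \cite{CD} for the Wasserstein triangle inequality, and by Janson \cite[Lemma 6.5]{Janson} for the cut distance. For the case of distance zero we use the support argument of \cite{Memoli,Sturm}, and claim nothing new. Our contribution is to draw both the optimal coupling and the triangle inequality from the same construction.

We first recall the definitions and state the theorem. We then illustrate the construction in the discrete case, and gather the proofs in Section~\ref{sec:proofs}.

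\paragraph{Notations}
We write $P(K)$ for the Borel probability measures on a metric space $K$, $f\#\mu$ for a push-forward and $\Pi(\mu,\nu)$ for the probability measures on a product whose marginals are $\mu$ and $\nu$. Products carry the maximum of the coordinate distances. An isometry is a surjective map that preserves distances. The interval $I=[0,1[$ carries Lebesgue measure, and the \emph{law} of a Borel map on $I$ is the image of this measure.

\paragraph{Assumption}
Throughout, we fix a metric space $(\Omega,d)$, real numbers $p,q\geq1$ and $\alpha\in\,]0,1[$. Besides Minkowski's inequality and dominated convergence, we use that a Borel probability measure on a compact metric space is concentrated on its support and is determined by the integrals of continuous functions.

\section{Structured objects and Fused Gromov-Wasserstein distance}

\begin{definition}[Structured objects]
We call $(X\times A,d_X,\mu)$ a \emph{structured object} if $(X,d_X)$ is a compact metric space, $A\subset\Omega$ is compact, and $\mu\in P(X\times A)$ has fully supported marginals on $X$ and on $A$.
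\end{definition}

In \cite{Vayer} the measure $\mu$ itself has full support, which is a special case. The weaker condition also admits labelled graphs $\mu=\sum_i h_i\delta_{(x_i,a_i)}$. Below, $(X\times A,d_X,\mu)$, $(Y\times B,d_Y,\nu)$ and $(Z\times C,d_Z,\lambda)$ are structured objects. We name them by their measures and set
\[
U=X\times A,\qquad V=Y\times B,\qquad W=Z\times C.
\]

\subsection{Comparing structured objects}

\begin{definition}[Equivalence of structured objects]
The objects $\mu$ and $\nu$ are \emph{equivalent} if $A=B$ and there is an isometry $f_1:X\to Y$ such that the map $f(x,a)=(f_1(x),a)$ satisfies $f\#\mu=\nu$.
\end{definition}

\subsection{Fused Gromov-Wasserstein distance}

For two points $\omega=(x,a,y,b)$ and $\omega'=(x',a',y',b')$ of $U\times V$, put
\[
c(\omega,\omega')=\Big((1-\alpha)\,d(a,b)^q+\alpha\,|d_X(x,x')-d_Y(y,y')|^q\Big)^{1/q}.
\]
This function is continuous on a compact space, hence bounded.

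\begin{definition}[Fused Gromov-Wasserstein distance \cite{Vayer}]
We set
\[
\dfgw(\mu,\nu)=\Big(\inf_{\pi\in\Pi(\mu,\nu)}E(\pi)\Big)^{1/p},
\qquad\text{where}\quad
E(\pi)=\iint c(\omega,\omega')^{pq}\,d\pi(\omega)\,d\pi(\omega').
\]
\end{definition}

\section{Mathematical properties of $FGW$}

\begin{theorem}[Metric properties]\label{thm:main}
For all $p,q\geq1$ and $\alpha\in\,]0,1[$:
\begin{itemize}
\item there is $\pi^*\in\Pi(\mu,\nu)$ with $\dfgw(\mu,\nu)=E(\pi^*)^{1/p}$;
\item $\dfgw(\mu,\nu)=0$ if and only if $\mu$ and $\nu$ are equivalent;
\item $\dfgw$ is symmetric and $\dfgw^{1/q}$ satisfies the triangle inequality. In particular
\begin{equation}\label{eq:relaxed}
\dfgw(\mu,\lambda)\leq 2^{q-1}\big(\dfgw(\mu,\nu)+\dfgw(\nu,\lambda)\big),
\end{equation}
which for $q=1$ is the triangle inequality for $\dfgw$.
\end{itemize}
\end{theorem}

Section~\ref{sec:proofs} contains the proof. The statement includes the whole theorem of \cite{Vayer}, with the exponent $1/p$ that the definition requires restored in the first item. That the $q$-th root is a true metric is stronger than \eqref{eq:relaxed}, and is due to \cite{Bauer}.

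\section{Examples for the discrete case}

The two examples of this section are not used in the proof.

\paragraph{Lining up two couplings}
The couplings
\[
\pi_1=\tfrac14\delta_{(u_1,v_1)}+\tfrac14\delta_{(u_2,v_1)}+\tfrac12\delta_{(u_2,v_2)},
\qquad
\pi_2=\tfrac14\delta_{(v_1,w_1)}+\tfrac14\delta_{(v_1,w_2)}+\tfrac12\delta_{(v_2,w_2)}
\]
share the marginal $\frac12(\delta_{v_1}+\delta_{v_2})$. Lay each of them along $I$, putting the atoms that involve $v_1$ first:
\begin{center}
\begin{tabular}{cccc}
\toprule
 & $[0,\frac14[$ & $[\frac14,\frac12[$ & $[\frac12,1[$\\
\midrule
$\pi_1$ & $(u_1,v_1)$ & $(u_2,v_1)$ & $(u_2,v_2)$\\
$\pi_2$ & $(v_1,w_1)$ & $(v_1,w_2)$ & $(v_2,w_2)$\\
\bottomrule
\end{tabular}
\end{center}
The two rows show the same $v_j$ in every column. Reading off the other coordinates gives the coupling $\frac14\delta_{(u_1,w_1)}+\frac34\delta_{(u_2,w_2)}$. No conditional law is formed, and the result differs from the usual composition of $\pi_1$ and $\pi_2$, which charges all four pairs $(u_i,w_k)$. In the general case, small cells of $V$ take the place of the points $v_j$.

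\paragraph{Two-point objects}
Let $\mu_r$ consist of two points at distance $r>0$, with equal weights and one fixed feature. Suppose that $\pi\in\Pi(\mu_r,\mu_s)$ puts mass $\theta$ on one of the two perfect matchings, and let $\kappa=2\theta(1-\theta)$. Then
\[
E(\pi)=\tfrac12\alpha^p\big((1-\kappa)|r-s|^{pq}+\kappa(r^{pq}+s^{pq})\big).
\]
The minimum is at $\kappa=0$, so $\dfgw(\mu_r,\mu_s)=2^{-1/p}\alpha|r-s|^q$. The objects $\mu_1,\mu_2,\mu_3$ give equality in \eqref{eq:relaxed}, so its constant cannot be lowered.

\section{Proofs of the mathematical properties}\label{sec:proofs}

We begin with the construction on which the proof rests.

\begin{lemma}[Ordered parametrizations]\label{lem:order}
Let $K$ be a compact metric space, partitioned into nonempty Borel sets $K_1,\dots,K_N$. One can attach to every $m\in P(K)$ a Borel map $\xi_m:I\to K$ with law $m$, in such a way that:
\begin{enumerate}
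\item[(a)] if $I$ is cut into consecutive intervals of the form $[l,r[$ with lengths $m(K_1),\dots,m(K_N)$, then $\xi_m$ maps the $i$-th interval into the closure of $K_i$;
\item[(b)] every sequence $(\xi_{m_n})_n$ has a subsequence that converges pointwise outside a countable set.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal Q_0=(K_1,\dots,K_N)$. For $k\geq1$, use compactness to refine $\mathcal Q_{k-1}$ into a finite partition $\mathcal Q_k$ by nonempty Borel cells of diameter at most $1/k$. Fix an order on each $\mathcal Q_k$. None of these choices involves $m$.

Cut $I$ as in (a), and call $J_m(Q)$ the interval of $Q\in\mathcal Q_0$. Recursively, for $Q\in\mathcal Q_{k-1}$, cut $J_m(Q)$ in the same way into consecutive intervals $J_m(Q')$ of length $m(Q')$, possibly zero, where $Q'$ runs in order through the cells of $\mathcal Q_k$ contained in $Q$. A point $t\in I$ lies in exactly one interval of each level, so it selects cells $Q_0\supset Q_1\supset\cdots$. Their closures are nested compact sets whose diameters tend to $0$. Define $\xi_m(t)$ as their unique common point. Then (a) holds.

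Pick a point $z_Q$ in each cell $Q$. The step map equal to $z_Q$ on $J_m(Q)$, for $Q\in\mathcal Q_k$, is everywhere within $1/k$ of $\xi_m$. Hence $\xi_m$ is Borel. For continuous $g:K\to\mathbb R$, uniform continuity gives
\[
\int_I g(\xi_m(t))\,dt=\lim_{k\to\infty}\sum_{Q\in\mathcal Q_k}m(Q)\,g(z_Q)=\int_K g\,dm ,
\]
so $\xi_m$ has law $m$.

For (b), there are countably many cells, so a diagonal extraction makes both endpoints of $J_{m_n}(Q)$ converge for every cell $Q$. Let $t$ be none of these countably many limits. For each $k$, the point $t$ eventually stays on one side of each of the finitely many endpoints of level $k$. It therefore selects the same cell of $\mathcal Q_k$ for all large $n$, and the corresponding points $\xi_{m_n}(t)$ are within $1/k$ of each other. So $(\xi_{m_n}(t))_n$ is a Cauchy sequence, and it converges.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: metric properties of $FGW$}

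For Borel maps $\varphi:I\to U$ and $\psi:I\to V$, write $\xi=(\varphi,\psi)$ and let $\Delta(\varphi,\psi)$ be the norm in $L^{pq}(I^2)$ of the function $(s,t)\mapsto c(\xi(s),\xi(t))$. By change of variables,
\begin{equation}\label{eq:delta}
\Delta(\varphi,\psi)=E(\pi)^{1/(pq)},\qquad\text{where $\pi$ is the law of }(\varphi,\psi).
\end{equation}
We use the same notation for any two objects, and take the three items of the theorem in turn.

\begin{proposition}[Existence of an optimal coupling]\label{prop:exist}
$E$ attains its infimum on $\Pi(\mu,\nu)$.
\end{proposition}

\begin{proof}
The set $\Pi(\mu,\nu)$ contains $\mu\otimes\nu$, so there is a minimizing sequence $(\pi_n)_n$. Apply Lemma~\ref{lem:order} to $K=U\times V$ with $N=1$. Along a subsequence, the maps $\xi_{\pi_n}=(\varphi_n,\psi_n)$ converge almost everywhere to a Borel map $(\varphi,\psi)$. Let $\pi^*$ be its law. For continuous $g:U\to\mathbb R$, dominated convergence gives $\int_I g\circ\varphi=\lim_n\int_I g\circ\varphi_n=\int g\,d\mu$. Thus $\varphi$ has law $\mu$, and likewise $\psi$ has law $\nu$, so that $\pi^*\in\Pi(\mu,\nu)$. Since $c$ is bounded and continuous, dominated convergence on $I^2$ gives $\Delta(\varphi_n,\psi_n)\to\Delta(\varphi,\psi)$. By \eqref{eq:delta}, $\pi^*$ is optimal.
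\end{proof}

\begin{proposition}[Equality relation]
$\dfgw(\mu,\nu)=0$ if and only if $\mu$ and $\nu$ are equivalent.
\end{proposition}

\begin{proof}
If $f$ realizes the equivalence, then $c$ vanishes on all pairs of points of the graph of $f$. The coupling $\pi=(\mathrm{Id},f)\#\mu$ therefore has $E(\pi)=0$.

Conversely, suppose that $\dfgw(\mu,\nu)=0$. Proposition~\ref{prop:exist} gives a coupling $\pi$ with $E(\pi)=0$. Let $S$ be its support. Every neighbourhood of a point of $S\times S$ has positive $\pi\otimes\pi$-measure, so the continuous function $c\geq0$ vanishes on $S\times S$. As $0<\alpha<1$, this means that
\begin{equation}\label{eq:support}
a=b\quad\text{and}\quad d_X(x,x')=d_Y(y,y')\qquad\text{for all }(x,a,y,b),\,(x',a',y',b')\in S.
\end{equation}
The projection of $S$ on each of $X$, $A$, $Y$, $B$ is compact and carries the corresponding marginal, so it is the whole factor. The first equality in \eqref{eq:support} now gives $A=B$. The second, with $x=x'$, shows that each $x\in X$ occurs in $S$ with exactly one $y$, which we call $f_1(x)$. The map $f_1$ is onto $Y$ and preserves distances by \eqref{eq:support}. Finally, $\pi$ is concentrated on the graph of $f(x,a)=(f_1(x),a)$, so its second marginal $\nu$ equals $f\#\mu$.
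\end{proof}

\begin{proposition}[Symmetry and triangle inequality]
$D=\dfgw^{1/q}$ is symmetric and satisfies the triangle inequality, and \eqref{eq:relaxed} holds.
\end{proposition}

\begin{proof}
Exchanging the two factors of a coupling does not change $E$, which proves symmetry.

Next, $\Delta$ satisfies the triangle inequality for maps from $I$ into any three objects. Indeed, each of the two discrepancies $d(a,b)$ and $|d_X(x,x')-d_Y(y,y')|$ satisfies it at every $(s,t)\in I^2$. We obtain $\Delta$ from them by taking a weighted $\ell^q$ norm and then an $L^{pq}$ norm, and both norms are subadditive and are monotone on nonnegative arguments.

Let $\pi_1\in\Pi(\mu,\nu)$, $\pi_2\in\Pi(\nu,\lambda)$ and $\varepsilon>0$. Partition $V$ into nonempty Borel sets $V_1,\dots,V_N$ of diameter at most $\varepsilon$. Lemma~\ref{lem:order}, applied to the partitions $(U\times V_i)_i$ and $(V_i\times W)_i$, gives maps
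\[
(\varphi,\psi):I\to U\times V\ \text{ with law }\pi_1,
\qquad
(\tilde\psi,\chi):I\to V\times W\ \text{ with law }\pi_2 .
\]
Since $\pi_1(U\times V_i)=\nu(V_i)=\pi_2(V_i\times W)$, the intervals in (a) are the same for both maps. So for every $t$, the points $\psi(t)$ and $\tilde\psi(t)$ lie in the closure of the same $V_i$, and are within $\varepsilon$ of each other. Between $\psi$ and $\tilde\psi$ the feature discrepancy is thus at most $\varepsilon$, and the structure discrepancy is at most $2\varepsilon$ by the triangle inequality in $Y$. Hence $\Delta(\psi,\tilde\psi)\leq2\varepsilon$. The law of $(\varphi,\chi)$ belongs to $\Pi(\mu,\lambda)$, so by \eqref{eq:delta}
\begin{align*}
D(\mu,\lambda)\leq\Delta(\varphi,\chi)
&\leq\Delta(\varphi,\psi)+\Delta(\psi,\tilde\psi)+\Delta(\tilde\psi,\chi)\\
&\leq E(\pi_1)^{1/(pq)}+2\varepsilon+E(\pi_2)^{1/(pq)}.
\end{align*}
Letting $\varepsilon\to0$ and taking the infimum over $\pi_1$ and $\pi_2$ gives $D(\mu,\lambda)\leq D(\mu,\nu)+D(\nu,\lambda)$. Raising this to the power $q$ gives \eqref{eq:relaxed}, because $(r+s)^q\leq2^{q-1}(r^q+s^q)$ for $r,s\geq0$ by convexity.
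\end{proof}

\section{Conclusion}

We have proved the metric theorem for the Fused Gromov-Wasserstein distance, for all $p,q\geq1$ and $\alpha\in\,]0,1[$, by writing couplings as maps on the unit interval in a fixed order. The optimal coupling then comes from dominated convergence, and the triangle inequality from Minkowski's inequality. We have kept to the compact objects of \cite{Vayer}, and do not address the noncompact spaces and measurable kernels treated in \cite{Sturm,Bauer}.

\begin{thebibliography}{99}

\bibitem{Bauer} M.~Bauer, F.~M\'emoli, T.~Needham and M.~Nishino. The Z-Gromov-Wasserstein distance. arXiv:2408.08233, 2024.

\bibitem{Bauer2} M.~Bauer, F.~M\'emoli, T.~Needham and M.~Nishino. Metric geometry of Lebesgue, Wasserstein, and Gromov-Wasserstein spaces: submetries, curvature, and geodesics. arXiv:2608.11680, 2026.

\bibitem{BD} D.~Blackwell and L.~E.~Dubins. An extension of Skorohod's almost sure representation theorem. \emph{Proc. Amer. Math. Soc.} 89 (1983), 691--692.

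\bibitem{CD} P.~Cl\'ement and W.~Desch. An elementary proof of the triangle inequality for the Wasserstein metric. \emph{Proc. Amer. Math. Soc.} 136 (2008), 333--339.

\bibitem{Gromov} M.~Gromov. \emph{Metric Structures for Riemannian and Non-Riemannian Spaces}, Chapter $3\frac12$. Birkh\"auser, 1999.

\bibitem{Janson} S.~Janson. \emph{Graphons, Cut Norm and Distance, Couplings and Rearrangements}. NYJM Monographs 4, 2013. arXiv:1009.2376.

\bibitem{Memoli} F.~M\'emoli. Gromov--Wasserstein distances and the metric approach to object matching. \emph{Found. Comput. Math.} 11 (2011), 417--487.

\bibitem{Peyre} G.~Peyr\'e. Optimal transport for machine learners. arXiv:2505.06589, 2025.

\bibitem{Shioya} T.~Shioya. \emph{Metric Measure Geometry}. European Mathematical Society, 2016.

\bibitem{Skorokhod} A.~V.~Skorokhod. Limit theorems for stochastic processes. \emph{Theory Probab. Appl.} 1 (1956), 261--290.

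\bibitem{Sturm} K.-T.~Sturm. The space of spaces: curvature bounds and gradient flows on the space of metric measure spaces. arXiv:1208.0434, 2012.

\bibitem{Vayer} T.~Vayer, L.~Chapel, R.~Flamary, R.~Tavenard and N.~Courty. Fused Gromov-Wasserstein distance for structured objects: theoretical foundations and mathematical properties. arXiv:1811.02834, 2018.

\end{thebibliography}

\end{document}
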